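\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}

\title[Optimum Bases of Convex Geometries]{A Short Hardness Proof for Optimum Bases of Convex Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
A convex geometry can be described by many different implication bases, and T. Bichoupan proved that converting a given basis into one of least total size is NP-hard. We give a simpler proof, by a direct reduction from vertex cover. The geometry consists of the vertices and edges of a graph together with two further elements. The reduction is verified from the definitions, without the minimum cardinality generator problem or the theory of canonical bases.
\end{abstract}

\maketitle

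\section{Introduction}

A convex geometry is a finite closure system in which the empty set is closed and the anti-exchange property holds; the basic theory is developed by P. Edelman and R. Jamison in \cite{EJ85}. Like any finite closure system, a convex geometry can be specified by a basis of implications $A \rightarrow B$. A basis is \emph{optimum} if it minimizes the sum of $|A|+|B|$ over its implications.

For general closure systems, D. Maier proved that computing an optimum basis is NP-hard \cite{Mai80}. Polynomial algorithms exist for several classes of convex geometries. P.L. Hammer and A. Kogan treated the acyclic case \cite{HK95}, K. Kashiwabara and M. Nakamura treated the affine case \cite{KN13}, and K. Adaricheva extended both results and asked about arbitrary convex geometries \cite{Ada17}. More recently, A. Meunier, L. Nourine and S. Vilmin unified these cases by describing optimum bases in terms of hitting sets \cite{MNV26}.

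T. Bichoupan answered Adaricheva's question by proving that the problem is NP-hard for convex geometries \cite[Theorem 3]{Bic22}. His proof, the only earlier one we know of, has three stages. The first is the hardness of finding a minimum cardinality generator of a closure system, originally due to C.L. Lucchesi and S.L. Osborn \cite{LO78}. The second turns a closure system into a convex geometry by adjoining one new element for each implication. The third identifies the critical sets of this geometry and applies the canonical basis theorem of J.L. Guigues and V. Duquenne \cite{GD86} to determine every implication of an optimum basis.

We prove the same theorem with one reduction, from vertex cover. The implications that express covering fall into two groups, one leading from vertices to edges and the other leading back. Neither group has a cycle by itself, so two new elements, one for each group, are enough to obtain anti-exchange. A minimum cover can then be read from those implications of an optimum basis that have both new elements on the left. The other implications never need to be identified, and no structure theorem about bases is used.

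Several ingredients have precedents. From \cite{Bic22} we keep the idea of placing new elements in the left sides and letting these elements jointly imply everything. Covering problems are a standard source of hardness for minimizing implications; compare \cite{ADS86,AN14,BG14}. The two halves of Claim \ref{CoverC} are elementary instances of known principles: the hitting set condition of \cite{MNV26}, and the replacement of exclusive components due to E. Boros et al.\ \cite{BCKK10}. We prove both directly.

Section \ref{DefS} fixes terminology, and Section \ref{OptS} contains the whole proof. Section \ref{DecS} is a supplement that computes the optimum size in our construction, which gives a many-one reduction for the decision version.

\section{Definitions and Background}\label{DefS}

An \emph{implication} on a finite set $X$ is a pair $A \rightarrow B$ of subsets of $X$ with $B \neq \emptyset$. In implications we write unions by juxtaposition, so that $ab$ means $\{a,b\}$ and $bE$ means $\{b\} \cup E$. A set $Z \subseteq X$ \emph{violates} $A \rightarrow B$ if $A \subseteq Z$ and $B \not\subseteq Z$, and \emph{satisfies} it otherwise. If two sets satisfy an implication, so does their intersection.

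A set $\Sigma$ of implications defines a \emph{closure system} $\langle X, \phi \rangle$: a set is \emph{closed} if it satisfies every member of $\Sigma$, and $\phi(Z)$ is the least closed superset of $Z$. Any set $\Delta$ of implications on $X$ that defines the same closed sets is a \emph{basis} of this system. Its \emph{size} is
\[
\|\Delta\| = \sum_{(A \rightarrow B) \in \Delta} \bigl(|A|+|B|\bigr),
\]
and a basis of least size is \emph{optimum}.

The system is a \emph{convex geometry} if $\emptyset$ is closed and the \emph{anti-exchange} property holds: whenever $C$ is closed and $x,y$ are distinct elements outside $C$, we have $y \notin \phi(C \cup \{x\})$ or $x \notin \phi(C \cup \{y\})$.

A \emph{vertex cover} of a graph $G$ is a set of vertices containing an endpoint of every edge. We write $\tau(G)$ for the least cardinality of a vertex cover. The only outside result we use is the following theorem of R.M. Karp \cite{Kar72}.

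\begin{thm}\label{KarpT}
Given a finite simple graph $G$ and an integer $k$, it is NP-complete to decide whether $\tau(G) \leq k$.
\end{thm}

Isolated vertices do not affect $\tau(G)$, so we assume throughout that $G$ has at least one edge and no isolated vertices.

\section{Optimum Bases and Vertex Covers}\label{OptS}

\begin{thm}[Bichoupan]\label{OptT}
It is NP-hard to compute an optimum basis of a convex geometry that is presented by an implication basis.
\end{thm}

\begin{proof}
Let $G=(V,E)$ be a graph, and let $E_v$ be the set of edges at the vertex $v$. Let $X$ be the disjoint union of $V$, $E$ and $\{a,b\}$. For a vertex cover $K$, let $\Sigma_K$ consist of the implications
\begin{align}
av &\rightarrow E_v \qquad (v \in V), \label{up}\\
bE &\rightarrow V, \label{down}\\
ab &\rightarrow K. \label{top}
\end{align}
A closed set containing $a$ and $b$ contains $K$ by \eqref{top}, then $E$ by \eqref{up}, and then $V$ by \eqref{down}, so it equals $X$. The other closed sets are described as follows: for every $Z \subseteq X$,
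\begin{equation}\label{halves}
\begin{aligned}
Z \setminus \{b\} \text{ is closed} &\iff Z \text{ satisfies \eqref{up}},\\
Z \setminus \{a\} \text{ is closed} &\iff Z \text{ satisfies \eqref{down}}.
\end{aligned}
\tag{$*$}
\end{equation}
This description does not involve $K$, so all the $\Sigma_K$ are bases of a single closure system $\langle X, \phi \rangle$. The reduction outputs $\Sigma_V$, which can be written down in polynomial time. In view of Theorem \ref{KarpT}, two claims finish the proof.

\begin{clm}\label{ConvexC}
$\langle X, \phi \rangle$ is a convex geometry.
\end{clm}

\begin{clm}\label{CoverC}
Let $\Delta$ be an optimum basis of $\langle X, \phi \rangle$, and let $\Delta_1$ consist of its implications whose left sides contain both $a$ and $b$. Form $S$ by taking every vertex, and one endpoint of every edge, that occurs in a right side of $\Delta_1$. Then $S$ is a minimum vertex cover of $G$.
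\end{clm}

\begin{proof}[Proof of Claim \ref{ConvexC}]
No left side is empty, so $\emptyset$ is closed. A closed set $C \neq X$ omits $a$ or $b$. Add the missing elements to $C$ one at a time, in the following order.
\begin{itemize}
\item If $a \notin C$, add the vertices first and $a$ last. Adding a vertex cannot cause a violation of \eqref{down}, and once all vertices are present, \eqref{down} always holds.
\item Otherwise $b \notin C$. Add the edges first and $b$ last. In the same way, \eqref{up} holds throughout.
\end{itemize}
By \eqref{halves}, every set on the way to $X$ is closed. Thus $y \notin \phi(C \cup \{x\})$ whenever $x$ is added before $y$, which gives anti-exchange.
\end{proof}

\begin{proof}[Proof of Claim \ref{CoverC}]
Let $e$ be an edge with endpoints $u$ and $v$. The set $Z = X \setminus \{e,u,v\}$ contains $a$ and $b$, so it is not closed and violates some $(A \rightarrow B) \in \Delta$. But $Z$ satisfies \eqref{up} and \eqref{down}, so $Z \setminus \{a\}$ and $Z \setminus \{b\}$ are closed. Hence $a,b \in A$, since otherwise one of these closed sets would also violate $A \rightarrow B$. As $B$ meets $\{e,u,v\}$, the set $S$ contains $u$ or $v$. Therefore $S$ is a vertex cover, $\Delta_1$ is nonempty, and
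\begin{equation}\label{lower}
\|\Delta_1\| \geq 2+|S|.
\end{equation}

Now let $K$ be any vertex cover, and put $\Delta_0 = \Delta \setminus \Delta_1$. We check that $\Delta' = \Delta_0 \cup \{ab \rightarrow K\}$ is a basis. Every closed set satisfies $\Delta'$. Conversely, let $Z$ satisfy $\Delta'$. Then $Z \setminus \{a\}$ satisfies $\Delta_0$, being the intersection of $Z$ with the closed set $X \setminus \{a\}$, and it satisfies $\Delta_1$ vacuously. So $Z \setminus \{a\}$ is closed, and likewise $Z \setminus \{b\}$ is closed. By \eqref{halves}, $Z$ satisfies \eqref{up} and \eqref{down}. It also satisfies \eqref{top}, so it is closed.

Since $\Delta$ is optimum, $\|\Delta\| \leq \|\Delta'\|$, that is, $\|\Delta_1\| \leq 2+|K|$. With \eqref{lower}, this gives $|S| \leq |K|$.
\end{proof}
\let\qed\relax
\end{proof}

\section{Deciding if a Small Basis Exists}\label{DecS}

The proof above did not need the size of $\Delta_0$. That size can be found by two more applications of the argument that gave \eqref{lower}.

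\begin{thm}\label{SizeT}
Let $G$ have $n$ vertices, none of them isolated, and $m \geq 1$ edges. The optimum bases of the geometry constructed in Section \ref{OptS} have size $3(n+m+1)+\tau(G)$. Consequently, given a basis of a convex geometry and an integer $s$, deciding whether the geometry has a basis of size at most $s$ is NP-hard under many-one reductions.
\end{thm}

\begin{proof}
For a minimum vertex cover $K$, the implications \eqref{up}, \eqref{down} and \eqref{top} contribute $2n+2m$, $1+m+n$ and $2+\tau(G)$ to $\|\Sigma_K\|$. This proves the upper bound.

Let $\Delta$ be an optimum basis. A set $Z$ that is not closed violates some $(A \rightarrow B) \in \Delta$. Because closed sets satisfy this implication, $x \in A$ whenever $Z \setminus \{x\}$ is closed, and $y \in B$ whenever $Z \cup \{y\}$ is closed.
\begin{itemize}
\item For $v \in V$ and $e \in E_v$, take $Z = \{a,v\} \cup (E \setminus \{e\})$. It is not closed, but becomes closed on removing $a$, removing $v$, or adding $e$. So $A \setminus E = \{a,v\}$ and $e \in B$. As $e$ ranges over $E_v$, we see that the implications with $A \setminus E = \{a,v\}$ have total size at least $2+|E_v|$. The sum of these bounds over $v$ is $2n+2m$.
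\item For $v \in V$, take $Z = X \setminus \{a,v\}$. It is not closed, but becomes closed on removing $b$, removing any edge, or adding $v$. So $a \notin A$, $\{b\} \cup E \subseteq A$ and $v \in B$. As $v$ ranges over $V$, we see that the implications with $a \notin A$ and $b \in A$ have total size at least $1+m+n$.
\end{itemize}
These groups of implications are disjoint from one another and from $\Delta_1$, which has size at least $2+\tau(G)$ by \eqref{lower}. Adding the bounds proves the formula. The many-one reduction sends $(G,k)$ to $\Sigma_V$ and $s = 3(n+m+1)+k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada17} K. Adaricheva, \emph{Optimum basis of finite convex geometry}, Discrete Appl. Math. 230 (2017) 11--20.

\bibitem{AN14} K. Adaricheva, J.B. Nation, \emph{On implicational bases of closure systems with unique critical sets}, Discrete Appl. Math. 162 (2014) 51--69.

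\bibitem{ADS86} G. Ausiello, A. D'Atri, D. Sacc\`a, \emph{Minimal representation of directed hypergraphs}, SIAM J. Comput. 15 (1986) 418--431.

\bibitem{Bic22} T. Bichoupan, \emph{Complexity results for implication bases of convex geometries}, arXiv:2211.08524 (2022).

\bibitem{BCKK10} E. Boros, O. \v{C}epek, A. Kogan, P. Ku\v{c}era, \emph{Exclusive and essential sets of implicates of Boolean functions}, Discrete Appl. Math. 158 (2010) 81--96.

\bibitem{BG14} E. Boros, A. Gruber, \emph{Hardness results for approximate pure Horn CNF formulae minimization}, Ann. Math. Artif. Intell. 71 (2014) 327--363.

\bibitem{EJ85} P. Edelman, R. Jamison, \emph{The theory of convex geometries}, Geom. Dedicata 19 (1985) 247--270.

\bibitem{GD86} J.L. Guigues, V. Duquenne, \emph{Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires}, Math. Sci. Hum. 95 (1986) 5--18.

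\bibitem{HK95} P.L. Hammer, A. Kogan, \emph{Quasi-acyclic propositional Horn knowledge bases: optimal compression}, IEEE Trans. Knowl. Data Eng. 7 (1995) 751--762.

\bibitem{Kar72} R.M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, R.E. Miller and J.W. Thatcher, eds., Plenum, New York, 1972, 85--103.

\bibitem{KN13} K. Kashiwabara, M. Nakamura, \emph{The prime stems of rooted circuits of closure spaces and minimum implicational bases}, Electron. J. Combin. 20(1) (2013) P22.

\bibitem{LO78} C.L. Lucchesi, S.L. Osborn, \emph{Candidate keys for relations}, J. Comput. System Sci. 17 (1978) 270--279.

\bibitem{Mai80} D. Maier, \emph{Minimum covers in the relational database model}, J. Assoc. Comput. Mach. 27 (1980) 664--674.

\bibitem{MNV26} A. Meunier, L. Nourine, S. Vilmin, \emph{Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs}, arXiv:2603.14615 (2026).

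\end{thebibliography}

\end{document}
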